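# Lower and Upper Bounds for the Estimation Risk in High-Dimensional Misspecified Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider binary classification with subgaussian predictors, in which the population least squares classifier is $s$-sparse and no model is assumed for the labels. Under a cone invertibility condition and a bounded density condition, Furmańczyk and Rejchel bounded the estimation risk of Lasso by a multiple of $s\log p/\sqrt n$. We determine how far this bound can be improved when $s=\lfloor n^\alpha\rfloor$, $0<\alpha<1/2$, and $p\ge n$ is polynomial in $n$. Up to logarithms, the rate $\psi=\min\{s/\sqrt n,(s/n)^{2/5}\}$ is attainable in polynomial time. No classifier based on the first two sample moments has a better rate. If learning with errors is hard, then no polynomial-time classifier improves on $\psi$ by a power of $n$. Under this hypothesis, the known bound therefore has the best polynomial-time exponent exactly when $\alpha\le1/6$. Without computational restrictions the minimax rate is $(s/n)^{3/4}$, up to logarithms.

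**Keywords:** computational lower bound; Lasso; minimax rate; misclassification risk; model misspecification

## 1. Introduction

A popular way to classify high-dimensional data is to code the labels as $\pm1$ and run a linear regression with the Lasso penalty [2]. The linear model is almost never true for such data, but the method is fast and often accurate. Furmańczyk and Rejchel [1] supported it with a risk bound that needs no model for the labels. We ask whether this bound can be improved, either by a better analysis or by a better classifier.

Let $X\in\mathbb R^p$ be a vector of predictors, $\tilde X=(1,X^\top)^\top$, and let $Y\in\{-1,1\}$ be a label. The misclassification risk of $f:\mathbb R^p\to\{-1,1\}$ is $R(f)=P(f(X)\ne Y)$. For $b\in\mathbb R^{p+1}$ we write $f_b(x)=\operatorname{sign}(b^\top\tilde x)$, where $\operatorname{sign}(0)=1$. Lasso with the quadratic loss estimates
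$$b_*=\arg\min_b E(Y-b^\top\tilde X)^2 .$$
For a classifier $\hat f$ built from a sample $D$ of $n$ independent copies of $(X,Y)$, we define the *estimation risk* and the *disagreement* by
$$\mathrm{Est}(\hat f)=E_DR(\hat f)-R(f_{b_*}),\qquad \mathrm{Dis}(\hat f)=P\big(\hat f(X)\neq f_{b_*}(X)\big).$$
The last probability refers to both the sample and the new object. If $b_*$ uses at most $s$ predictors, then Theorem 1 (with its proof), Lemma A1 and Corollary 1 of [1] show that the Lasso estimator $\hat b$ satisfies
$$\mathrm{Est}(f_{\hat b})\le \mathrm{Dis}(f_{\hat b})\le C\,\frac{s\log p}{\sqrt n}. \tag{1}$$

We work under the conditions behind (1), with $s\ll\sqrt n$ and $p\ge n$ both growing as powers of $n$. The answer is expressed through
$$\psi=\min\Big\{\frac{s}{\sqrt n},\ \Big(\frac sn\Big)^{2/5}\Big\},$$
whose two terms are equal at $s=n^{1/6}$. Table 1 collects the results.

**Table 1.** Best worst-case rates. Constants are omitted, and so are logarithms in the upper bounds.

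| Criterion | Classifiers | Lower bound | Upper bound |
|---|---|---|---|
| Dis | all | $\psi$ | $\psi$ |
| Est | based on two sample moments | $\psi$ | $s/\sqrt n$, from [1] |
| Est | polynomial-time | $n^{-\epsilon}\psi$, if learning with errors is hard | $\psi$ |
| Est | all | $(s/n)^{3/4}$ | $(s/n)^{3/4}$ |

Upper bounds for misspecified Lasso estimators with Lipschitz losses are given in [3,4], and minimax rates in the correctly specified sparse logistic model are given in [5]. Two standard tools apply to our problem. The comparison inequalities of [6] turn a mean squared error of order $s/n$ into a disagreement of order $(s/n)^{1/3}$. Empirical risk minimization over sparse halfspaces has estimation risk at most of order $(s\log p/n)^{1/2}$, see [7]. We raise these exponents to $2/5$ and $3/4$, respectively, and show that they cannot be raised further. We do not know of earlier lower bounds under the assumptions of [1].

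The works closest to our computational result are [8,9], see also [10]. They derive the hardness of agnostic learning of halfspaces from learning with errors, and we take from [9] the idea of a label that is periodic in a hidden direction. Their benchmark is the best halfspace. Ours is the solution of a well-conditioned sparse least squares problem, which is easy to estimate, so their bounds do not apply. The hidden direction has to be placed inside the estimation error of $b_*$. We do this with a sparse mixture of the kind used for linear functionals in [11,12]. The normal equations then force the sample to leak information about that direction, and the size of this leak produces the exponent $2/5$.

Section 2 lists the assumptions. Section 3 describes the new polynomial-time classifier, Section 4 gives the example and the lower bounds, and Section 5 treats unrestricted classifiers. All proofs are in Appendix A.

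## 2. Assumptions and Notation

We fix $\alpha\in(0,1/2)$ and $\beta\ge1$ and put $s=\lfloor n^\alpha\rfloor$, $p=\lfloor n^\beta\rfloor$. We also fix $\sigma\ge2$, $h\ge4$ and $0<F\le1/54$. All statements concern sufficiently large $n$. Classifiers may be randomized and may use these five constants. We use the following notation:

- $|\cdot|_q$ is the $l_q$-norm, applied entrywise to matrices, and $\|\cdot\|_q$ is the $L_q$-norm;
- $H=E[XX^\top]$ and $\tilde H=E[\tilde X\tilde X^\top]$;
- $T=\{1\le j\le p:(b_*)_j\ne0\}$, $T^c=\{1,\dots,p\}\setminus T$ and $\tilde T=T\cup\{0\}$;
- $c,C,K$ are positive constants depending only on $\alpha,\beta,\sigma,h,F$, whose values may change between occurrences;
- $x\lesssim y$ means $x\le C(\log n)^Cy$;
- $Z$ is a standard normal variable and $\varphi$ is its density.

**Assumption 1.** The matrix $H$ is positive definite with unit diagonal. For all $j$ and $u\in\mathbb R$ we have $E\exp(uX_j)\le\exp(\sigma^2u^2/2)$. For all $u\in\mathbb R^{|T|}$ we have $E\exp(u^\top X_T)\le\exp(\sigma^2u^\top H_Tu/2)$, where $H_T=E[X_TX_T^\top]$.

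**Assumption 2.** We have $1\le|T|\le s$, and $b_*^\top\tilde X$ has a continuous density bounded by $h$. The cone invertibility factor [13] satisfies
$$\inf\Big\{\frac{|T|\,|\tilde Hb|_\infty}{|b|_1}:\ b\ne0,\ |b_{T^c}|_1\le2|b_{\tilde T}|_1\Big\}\ge F .$$

Let $\mathcal P$ be the family of distributions satisfying both assumptions. We do not impose the single-index model, which [1] uses only for variable selection. On $\mathcal P$, Corollary 1 of [1] states that Lasso with a suitable penalty of order $\sqrt{\log p/n}$ satisfies
$$P\big(|\hat b-b_*|_1\le c_n\big)\ge1-K/p,\qquad c_n=Ks\sqrt{\log p/n}. \tag{2}$$
From now on $\hat b$ is computed from the first half of the sample, which only changes $K$.

The last assumption is used only in Theorem 2(c) and its consequence in Corollary 1.

**Assumption 3** (learning with errors). Let $z$ be uniform on $\{-1,1\}^k$, let $G\sim N(0,I_k)$, and let $\Theta=kz^\top G+Z \bmod 2\pi$, with $z,G,Z$ independent. Consider polynomially many copies of $(G,\Theta)$ that share $z$ and are independent given $z$. Every family of randomized circuits of size polynomial in $k$ has advantage $k^{-\omega(1)}$ in distinguishing them from copies in which $\Theta$ is uniform and independent of $G$.

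The angle $\Theta$ depends on $G$ only through $kG\bmod2\pi$, which is uniform up to an exponentially small error. Thus this is the learning with errors problem [14] in continuous form [15], with a binary secret and constant noise. Reductions from the standard problem to binary and continuous versions are given in [16,17]. As is customary, real numbers are handled with polynomially many digits and rounding errors are disregarded.

## 3. Predictive Properties of a Localized Classifier

Only objects near the decision boundary matter for the disagreement, so we refit the linear function on shrinking neighbourhoods of this boundary. Least squares restricted to a set $A$ would estimate the wrong vector, because under misspecification the residual $Y-b_*^\top\tilde X$ need not be orthogonal to $\tilde X$ on $A$. We therefore approximate each variable $\tilde X_j\mathbb I(X\in A)$ by linear functions of $\tilde X$, to which the residual is orthogonal.

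Let $B=K\sqrt{\log p}$ with $K$ large, $q=2\lceil\log(p+1)\rceil$ and $\Phi(S)=|S|_q^2/(2eqB^2)$ for $S\in\mathbb R^{p+1}$.

**Local fit.** Take a set $A\subset\mathbb R^p$ and $N$ fresh observations. For each $j=0,\dots,p$ put $V_i=\tilde X_{ij}\mathbb I(X_i\in A)$ and $S_0=0$, and compute
$$w_i=\nabla\Phi(S_{i-1})^\top\tilde X_i,\qquad S_i=S_{i-1}+(V_i-w_i)\tilde X_i,\qquad \hat\tau_j=\frac1N\sum_{i=1}^Nw_i(Y_i-\hat b^\top\tilde X_i). \tag{3}$$
With $\hat\Sigma=N^{-1}\sum_i\tilde X_i\tilde X_i^\top\mathbb I(X_i\in A)$, define
$$b(A)=\hat b+\hat\theta,\qquad \hat\theta\in\arg\min_{|\theta|_1\le c_n}|\hat\Sigma\theta-\hat\tau|_\infty. \tag{4}$$

**The classifier $\hat f_{\rm loc}$.** Divide the second half of the sample into $J=\lceil\frac25\log_2(n/s)\rceil$ blocks of size $N=\lfloor n/(2J)\rfloor$. Start from $A_0=\mathbb R^p$. For $\ell=0,\dots,J-1$ compute $b(A_\ell)$ on a new block and set
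$$A_{\ell+1}=\{x\in A_\ell:\ |b(A_\ell)^\top\tilde x|\le2^{-\ell}\}.$$
Objects in $A_\ell\setminus A_{\ell+1}$ are classified by $f_{b(A_\ell)}$, and objects in $A_J$ get the label $1$.

The recursion in (3) is the norm-based least mean squares filter of [18], and debiasing with sequentially built weights appears in [19]. The linear program (4) is a variant of the Dantzig selector [20]. Shrinking bands are familiar from active learning [21].

**Theorem 1.** The classifier $\hat f_{\rm loc}$ is computable in polynomial time, and
$$\sup_{\mathcal P}\mathrm{Est}(\hat f_{\rm loc})\le\sup_{\mathcal P}\mathrm{Dis}(\hat f_{\rm loc})\lesssim(s/n)^{2/5}.$$

The method does not need to know $H$, and no sparsity of $H^{-1}$ is required. Using Lasso for $\alpha\le1/6$ and $\hat f_{\rm loc}$ otherwise, we attain the rate $\psi$ up to logarithms.

## 4. On the Sharpness of the Rate $\psi$

We start with the example behind all our lower bounds. Take positive integers $d,m$ with $dm\le s-1$ and an odd function $g:\mathbb R\to[-1,1]$. Put
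$$a=\frac m{\sqrt n},\qquad t=a\sqrt d,\qquad \kappa=\frac{E[Zg(Z)]}{\sqrt d},\qquad M=\Big\lfloor\frac{p-1}{2s}\Big\rfloor .$$
Then $t\le s/\sqrt n\le1/6$. We require $0\le\kappa\le a$ and let $\mu$ be the smallest solution in $[a,3a]$ of
$$\mu+\kappa=a\big(2+(d-1)\mu^2\big). \tag{5}$$
A solution exists, because the left side is at most the right side at $\mu=a$ and at least the right side at $\mu=3a$. Note that $d\mu^2\le9t^2\le1/4$.

The predictors consist of $X_1$, of the *block predictors* $X_{j,i,u,l}$ with $j\le d$, $i\le m$, $u=\pm1$, $l\le M$, and of independent random signs filling the remaining coordinates. The unknown parameters are $v\in\{-1,1\}^d$ and $\mathbf l=(l_{ji})\in\{1,\dots,M\}^{dm}$. They define $b$ by
$$b^\top\tilde X=\frac{X_1}6+\frac1{\sqrt n}\sum_{j,i}X_{j,i,v_j,l_{ji}} .$$
Let $\zeta$ have the symmetric triangular distribution with variance $1/(1-2t)$, independently of the other predictors. In particular, $|\zeta|\le3$. An object has one of four unobserved types.

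1. With probability $1/2-t$: $X_1=\zeta$, the block predictors are independent random signs, and $E[Y|X]=b^\top\tilde X$.
2. With probability $1/2-t$: $X_1=\zeta$, $X_{j,i,u,l}=W_j$ for independent random signs $W_1,\dots,W_d$, and $E[Y|X]=b^\top\tilde X$.
3. With probability $t$: $X_1=0$ and $X_{j,i,u,l}=uW_j$, where $Y$ is a random sign and $W|Y\sim N(\mu Yv,(1-\mu^2)I_d)$.
4. With probability $t$: $X_1=0$ and $X_{j,i,u,l}=uW_j$, where $W\sim N(0,I_d)$ and $E[Y|X]=g(U)$.

Here $U=v^\top W/\sqrt d$. For types 1 and 2 we have $|b^\top\tilde X|\le1$, so the labels are well defined. For types 3 and 4 we have $b^\top\tilde X=tU$. Lemma A2 shows that this distribution belongs to $\mathcal P$ and that $b_*=b$.

Type 1 bounds the eigenvalues of $H$ from below, and type 2 makes the relevant predictors jointly subgaussian. Type 4 penalizes a classifier that does not know $v$. Type 3 restores the normal equations, but it reveals each $v_j$ with a squared signal-to-noise ratio of order $nt\mu^2\asymp tm^2$. The largest $t$ compatible with $dm<s$ and $tm^2\le1$ is of order $\psi$.

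We call a classifier *moment-based* if it depends on the sample only through $\sum_i\tilde X_i\tilde X_i^\top$ and $\sum_iY_i\tilde X_i$. Examples are Lasso, thresholded Lasso, ridge regression and best subset selection with the quadratic loss, tuned by any function of these sums.

**Theorem 2.**

(a) Every classifier satisfies $\sup_{\mathcal P}\mathrm{Dis}(\hat f)\ge c\psi$.

(b) Every moment-based classifier satisfies $\sup_{\mathcal P}\mathrm{Est}(\hat f)\ge c\psi$.

(c) Suppose that Assumption 3 holds and that $\hat f(x)$ is computed from $(D,x)$ in time polynomial in $n$. Then for every $\epsilon>0$ and all sufficiently large $n$ we have $\sup_{\mathcal P}\mathrm{Est}(\hat f)\ge n^{-\epsilon}\psi$.

Part (a) limits every argument that bounds the estimation risk by the disagreement, as the proof of [1, Theorem 1] does. Parts (b) and (c) concern the risk itself. They also bound from below the excess over the Bayes risk, which is at least $\mathrm{Est}(\hat f)$. Combining Theorems 1 and 2 with (1), we obtain the following.

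**Corollary 1.** If $\alpha\le1/6$, then (1) is sharp over $\mathcal P$ up to a logarithmic factor. In this range, under Assumption 3, no polynomial-time classifier improves its estimation risk by a power of $n$. If $\alpha>1/6$, then $\hat f_{\rm loc}$ improves on the bound (1) by the factor $n^{(6\alpha-1)/10}$, up to logarithms.

We do not determine the exact logarithmic factors, nor the worst-case risk of Lasso itself for $\alpha>1/6$.

## 5. Classifiers without Computational Restrictions

By Theorem 2(a), the decisions of $f_{b_*}$ cannot be reproduced at a rate better than $\psi$. Its risk can nevertheless be matched much more accurately.

Let $r=\sqrt{s/n}$ and let $P_N$ be the empirical measure of the second half of the sample. Let $\mathcal B$ be the set of vectors $b$ that use at most $s$ predictors and satisfy
$$|b-\hat b|_1\le c_n,\qquad P_N(|b^\top\tilde X|\le u)\le9hu\quad\text{for all }u\ge r .$$
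Define $\hat f_{\rm erm}=f_b$, where $b$ minimizes $P_N(f_b(X)\ne Y)$ over $\mathcal B$. If $\mathcal B$ is empty, take $b=\hat b$.

**Theorem 3.** We have
$$c\,(s/n)^{3/4}\le\inf_{\hat f}\sup_{\mathcal P}\mathrm{Est}(\hat f)\le\sup_{\mathcal P}\mathrm{Est}(\hat f_{\rm erm})\lesssim(s/n)^{3/4}.$$

For every $\alpha\in(0,1/2)$ this rate is smaller than $\psi$ by a power of $n$. Hence, under Assumption 3, the restriction to polynomial time costs a power of $n$ throughout this range.

## Appendix A. Proofs and Auxiliary Results

### Appendix A.1. Results from Section 3

We first reduce both upper bounds to bounded variables. Let $\varepsilon=Y-b_*^\top\tilde X$, so that $E[\varepsilon\tilde X]=0$. Assumption 1 gives $EX=0$. Hence $(b_*)_0=EY$ and $\operatorname{Var}(b_*^\top\tilde X)\le1$, and $\varepsilon$ has subgaussian tails. For a large constant in $B$, the event $\{|\tilde X|_\infty\le B,\ |\varepsilon|\le B\}$ has probability at least $1-p^{-4}$. Let $P'$ be the law of $(X,Y)$ conditioned on this event. The Schwarz inequality and Assumption 2 give
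$$|E'[\varepsilon\tilde X]|_\infty\le Cp^{-2},\qquad P'(|b_*^\top\tilde X|\le u)\le4hu\quad(u>0). \tag{A1}$$
Replacing $P$ by $P'$ for the sample and the new object, with $b_*$ kept fixed, changes Est and Dis by $O(np^{-4})$. The failure of the event in (2) costs $O(1/p)$. Both terms are negligible. In the proofs of the upper bounds we therefore work under $P'$ and fix $\hat b$ with $|\hat b-b_*|_1\le c_n\le1$.

**Lemma A1.** There is a number $1\le\Lambda\lesssim1$ such that, for every fixed $A$, with probability at least $1-C/p$,
$$E'\Big[\big((b(A)-b_*)^\top\tilde X\big)^2\,\mathbb I(X\in A)\Big]\le\Lambda\,\frac sn\sqrt{P'(A)+1/n}.$$
The expectation refers to the new object only.

**Proof.** Fix $j$ and let $N_A=\sum_i\mathbb I(X_i\in A)$. The function $|\cdot|_q^2/2$ is $(q-1)$-smooth with respect to $|\cdot|_q$, and $|\tilde X_i|_q^2\le eB^2$. Therefore
$$\Phi(S_i)-\Phi(S_{i-1})\le w_i(V_i-w_i)+\tfrac12(V_i-w_i)^2=\tfrac12(V_i^2-w_i^2).$$
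Summing these inequalities, we get
$$\sum_{i=1}^Nw_i^2\le B^2N_A,\qquad \max_i|S_i|_q\le B^2\sqrt{eqN_A}. \tag{A2}$$
By Hölder's inequality, $|\nabla\Phi(S_i)|_1\le\sqrt e\,|S_i|_q/(eqB^2)\le\sqrt N$.

Put $\theta_*=b_*-\hat b$. From (3),
$$N(\hat\tau-\hat\Sigma\theta_*)_j=\sum_{i=1}^Nw_i\varepsilon_i-S_N^\top\theta_*. \tag{A3}$$
The conditional mean of $w_i\varepsilon_i$ given the earlier observations is $\nabla\Phi(S_{i-1})^\top E'[\varepsilon\tilde X]$. By (A1), the absolute values of these means add up to at most $CN^{3/2}p^{-2}\le1$. After subtracting them we obtain a martingale whose square function is at most $B^2\sqrt{N_A}+1$, by (A2).

Burkholder's inequality [23] bounds the $L_q$-norm of a martingale by $q-1$ times that of its square function. Moreover, $N_A$ is binomial, so $\|\sqrt{N_A}\|_q\le C\sqrt{NP'(A)+q}$. Using (A2) and $|\theta_*|_1\le1$ for the last term of (A3), we see that (A3) has $L_q$-norm $\lesssim\sqrt{NP'(A)+1}$. A variable exceeds $e$ times its $L_q$-norm with probability at most $e^{-q}\le(p+1)^{-2}$. Thus, with probability at least $1-1/p$,
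$$|\hat\tau-\hat\Sigma\theta_*|_\infty\lesssim\sqrt{(P'(A)+1/n)/n}. \tag{A4}$$

Let $\Sigma=E'\hat\Sigma$. Each entry of $\hat\Sigma$ is an average of variables bounded by $B^2$ with variance at most $B^4P'(A)$. By Bernstein's inequality, $|\hat\Sigma-\Sigma|_\infty$ also satisfies the bound (A4) with probability at least $1-1/p$.

Finally, $\theta_*$ is feasible in (4). Hence $\Delta=b(A)-b_*$ satisfies $|\Delta|_1\le2c_n$ and $|\hat\Sigma\Delta|_\infty\le2|\hat\tau-\hat\Sigma\theta_*|_\infty$. The lemma follows from
$$\Delta^\top\Sigma\Delta\le2c_n|\hat\Sigma\Delta|_\infty+4c_n^2|\hat\Sigma-\Sigma|_\infty$$
and $c_n^2\le c_n\lesssim s/\sqrt n$. □

**Proof of Theorem 1.** The procedure consists of one Lasso problem, $J(p+1)$ recursions and $J$ linear programs, so it takes polynomial time.

The set $A_\ell$ is independent of the block used for $b(A_\ell)$. Thus the bound of Lemma A1 holds in all rounds with probability at least $1-CJ/p$, and we work on this event. Put $u_\ell=2^{-\ell}$, $\pi_\ell=P'(A_\ell)+1/n$ and
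$$\delta_\ell=P'\big(X\in A_\ell,\ |(b(A_\ell)-b_*)^\top\tilde X|>u_\ell\big).$$
Markov's inequality and (A1) give
$$\delta_\ell\le\Lambda\frac sn\frac{\sqrt{\pi_\ell}}{u_\ell^2},\qquad \pi_{\ell+1}\le8hu_\ell+\frac1n+\delta_\ell .$$
Let $\Gamma=\max\{16\Lambda^2,36h\}$. We claim that $\pi_\ell\le\Gamma u_\ell$ for $\ell\le J$. This is clear for $\ell=0$. For $\ell<J$ we have $s/n\le u_\ell^{5/2}$, so the induction step is
$$\pi_{\ell+1}\le(9h+\Lambda\sqrt\Gamma)u_\ell\le\Gamma u_\ell/2 .$$
A disagreement on $A_\ell\setminus A_{\ell+1}$ implies the event defining $\delta_\ell$. The probability of a disagreement is therefore at most
$$\pi_J+\sum_{\ell<J}\delta_\ell\le\Gamma2^{-J}+\Lambda\sqrt\Gamma\,\frac sn\sum_{\ell<J}2^{3\ell/2}\lesssim(s/n)^{2/5}.\qquad\square$$

### Appendix A.2. Results from Section 4

We write $E_4$ for the expectation over the sample and an independent new object of type 4.

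**Lemma A2.** The distribution of Section 4 belongs to $\mathcal P$, and $b_*=b$. Every classifier satisfies
$$\mathrm{Est}(\hat f)\ge\frac t2\Big(E[\operatorname{sign}(Z)g(Z)]-E_4[\hat f(X)g(U)]\Big), \tag{A5}$$
$$\mathrm{Dis}(\hat f)\ge\frac t2\Big(1-E_4[\hat f(X)\operatorname{sign}(U)]\Big). \tag{A6}$$

**Proof.** *Second moments.* In each type $X$ and $Y$ are centred, and all predictors other than $X_1$ have unit variance. Also $EX_1^2=(1-2t)E\zeta^2=1$. Type 1 alone gives $\tilde H\succeq I/3$. For $\theta$ in the cone of Assumption 2 we have $|\theta|_1\le3|\theta_{\tilde T}|_1$, so
$$|\theta|_1|\tilde H\theta|_\infty\ge\frac{|\theta|_2^2}3\ge\frac{|\theta_{\tilde T}|_1^2}{6|T|}\ge\frac{|\theta|_1^2}{54|T|}.$$

*Normal equations.* Types 1 and 2 contribute zero to $E[(Y-b^\top\tilde X)\tilde X]$. Types 3 and 4 can contribute only in the block coordinates. In type 3 we have $E[YW]=\mu v$ and $E[WW^\top]=(1-\mu^2)I+\mu^2vv^\top$. In type 4 these moments are $\kappa v$ and $I$. Since $b^\top\tilde X=av^\top W$ for both types, the coordinate $(j,i,u,l)$ equals
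$$tuv_j\big\{\mu+\kappa-a(2+(d-1)\mu^2)\big\}.$$
This vanishes by (5). Hence $b_*=b$ and $|T|=dm+1\le s$.

*Subgaussianity.* Random signs and $\zeta$ are subgaussian with variance proxy equal to their variance. So in each type every predictor has proxy at most $3/2$. Now let $\theta$ be supported on $T$, and let $\bar\theta_j$ be the sum of its coordinates with first index $j$. In types 1 and 2 the proxies of $\theta^\top X$ equal its variances $Q_1$ and $Q_2$, and $Q_2\ge|\bar\theta|_2^2$. In types 3 and 4 we have $\theta^\top X=\sum_j\bar\theta_jv_jW_j$, with proxy at most $(1+d\mu^2)|\bar\theta|_2^2\le5Q_2/4$. Since $\theta^\top H\theta\ge(Q_1+Q_2)/3$, Assumption 1 holds with $\sigma=2$.

*Density.* In types 1 and 2 the variable $b^\top\tilde X$ is the sum of $\zeta/6$ and an independent term, so it has a continuous density bounded by $\sqrt6$. Each of types 3 and 4 has weight $t$, and the density of $tU$ is continuous and at most $1/(2t)$. The overall density is at most $\sqrt6+1<4$.

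*Risk.* Conditionally on type 1 or 2, $f_b$ is the Bayes classifier. The same holds for type 3, because $\mu>0$. Dropping these three nonnegative contributions to Est gives (A5). Keeping only type 4 in Dis gives (A6). □

From now on $(v,\mathbf l)$ is uniformly distributed and $E_4$ includes the average over it. It suffices to bound the averaged risks from below. Let $P_0$ be the law of an object of type 1, modified so that $E[Y|X]=X_1/6$.

**Lemma A3.** (i) Fix $v$ and the types of all observations. The joint law of the observations of type 1, averaged over $\mathbf l$, has $\chi^2$-divergence at most $Cs^2/p$ from the corresponding power of $P_0$.

(ii) For every classifier and every $\bar g:\mathbb R\to[-1,1]$ that is odd almost everywhere,
$$E_4[\hat f(X)\bar g(U)]\le\Big(\frac6d+36tm^2+\frac{4nt\sup g^2}{d}\Big)^{1/4}.$$

**Proof.** (i) The likelihood ratio of one observation is
$$L_{\mathbf l}=1+\frac{Y\sum_{j,i}X_{j,i,v_j,l_{ji}}}{\sqrt n\,(1+YX_1/6)} .$$
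Under $P_0$ the block predictors are independent signs, independent of $(X_1,Y)$. Hence $E_0[L_{\mathbf l}L_{\mathbf l'}]\le1+4\omega/n$, where $\omega$ is the number of pairs $(j,i)$ with $l_{ji}=l'_{ji}$. For independent $\mathbf l,\mathbf l'$ this number is binomial with parameters $dm$ and $1/M$. Since $s^2/p\to0$, the divergence is at most
$$Ee^{4\omega}-1\le\exp(e^4dm/M)-1\le Cs^2/p .$$

(ii) The mutual information $I$ between $v$ and $D$ is at most the average Kullback–Leibler divergence from any law that does not depend on $v$. We add the types to $D$. Given $v$ and the types, the four groups of observations are independent, and only the first one depends on $\mathbf l$. Their contributions are as follows.

- Type 1 contributes at most 1 in total, by (i). Type 2 contributes nothing.
- An observation of type 3, compared with $W\sim N(0,(1-\mu^2)I)$, contributes $d\mu^2/(2-2\mu^2)\le d\mu^2$.
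- An observation of type 4, compared with a fair label, contributes at most $\sup g^2$.

Since $n\mu^2\le9m^2$, we obtain $I\le1+9tm^2d+nt\sup g^2$.

Let $v'$ be a conditionally independent copy of $v$ given $D$. Put $\rho=v^\top v'/d$ and $U'=v'^\top W/\sqrt d$. The Schwarz inequality gives
$$E_4[\hat f(X)\bar g(U)]\le E\big|E[\bar g(U)\mid D,W]\big|\le\big(E[\bar g(U)\bar g(U')]\big)^{1/2}\le(E|\rho|)^{1/2}.$$
For the last step, note that given $(v,v')$ the variables $U,U'$ are standard normal with correlation $\rho$, and the Hermite expansion of $\bar g$ has no constant term.

If $v$ and $v'$ were independent, we would have $E\exp(d\rho^2/4)\le\sqrt2$. Their mutual information is at most $I$, so the Donsker–Varadhan inequality gives $dE\rho^2/4\le I+\log\sqrt2$. Thus $E\rho^2\le(4I+2)/d$, which proves (ii). □

We also need one special label function. In $L_2([-1,1],\varphi)$, subtract from $\operatorname{sign}(x)$ its projection on the span of $x$ and $x^3$. Scale the residual by a positive factor so that its supremum norm is one, and extend it by zero. The result $g_0$ is odd and satisfies
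$$E[Zg_0(Z)]=E[Z^3g_0(Z)]=0,\qquad c_0:=E[\operatorname{sign}(Z)g_0(Z)]>0. \tag{A7}$$

**Proof of Theorem 2.** For a positive integer $k$, specified below, put
$$m=\Big\lfloor\frac{\min\{s,(n/s)^{1/5}\}}{8k}\Big\rfloor ,$$
and let $d$ be the largest multiple of $4k$ with $dm\le s-1$. Our choices of $k$ ensure $m\ge1$. Then $(s-1)/2\le dm\le s$, and
$$d\ge4k,\qquad t\ge c\psi/\sqrt k,\qquad tm^2\le m^{5/2}\sqrt{s/n}\le\frac1{180k}. \tag{A8}$$
For $g=0$ the bound in Lemma A3(ii) is therefore at most $(2/k)^{1/4}$.

**(a)** Take $g=0$, $\bar g=\operatorname{sign}$ and $k=32$. By (A6), the averaged disagreement is at least $t/4$.

**(b)** Take $g=g_0$ and a constant $k$ with $(2/k)^{1/4}\le c_0/2$. We show that, uniformly in $(v,\mathbf l)$, the laws of the sample moments under $g=g_0$ and $g=0$ are at total variation distance $o(1)$. Lemma A3(ii), applied with $g=0$ and $\bar g=g_0$, then gives $E_4[\hat f(X)g_0(U)]\le c_0/2+o(1)$ under $g=g_0$. The claim follows from (A5) and (A8).

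In both cases $\kappa=0$, so types 1–3 have the same distribution. Consider type 4. Since $g$ is odd, $Y$ is a random sign independent of $YW$. Moreover, $YW=\xi v/\sqrt d+W^\perp$, where $\xi$ has density $\varphi(1+g)$ and $W^\perp$ is an independent standard normal vector in the orthogonal complement of $v$.

Condition on the types and the labels, and take the $N$ observations of type 4 with a given label. Their contribution to the sample moments is a function of the Gram matrix of the following vectors in $\mathbb R^N$: the vector of ones, $(\xi_1,\dots,\xi_N)$, and $d-1$ independent standard normal vectors. The normal vectors are rotationally invariant. So the law of this Gram matrix given $(\sum\xi_i,\sum\xi_i^2)$ does not depend on $g$.

By (A7), the vector $(\xi,\xi^2)$ has mean $(0,1)$ and covariance $\operatorname{diag}(1,2)$ in both cases, and the sum of two independent copies has a density. Prokhorov's theorem (see [24] for the multivariate form) states that normalized sums of such vectors converge to the normal law in total variation. Since $nt\ge\sqrt n$, the sizes of both label groups tend to infinity in probability. The two laws of the sample moments are thus at distance $o(1)$.

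**(c)** Take $k=\lfloor n^\delta\rfloor$ with $0<\delta<\min\{\epsilon/2,\ \alpha,\ (1-\alpha)/5,\ (1-2\alpha)/3\}$. Put
$$L=\frac d{4k},\qquad\gamma=2k^{3/2},\qquad g(x)=e^{-1/2}\sin(\gamma x).$$
Then $\gamma U=kL^{-1/2}v^\top W$, and $\kappa=\gamma e^{-(1+\gamma^2)/2}/\sqrt d$ lies in $[0,a]$. Integration by parts and the Riemann–Lebesgue lemma give
$$E[\operatorname{sign}(Z)g(Z)]=\frac{2e^{-1/2}}\gamma\Big(\varphi(0)+\int_0^\infty\cos(\gamma x)\varphi'(x)\,dx\Big)\ge\frac1{3\gamma}.$$
We will prove that
$$E_4[\hat f(X)g(U)]=o(1/\gamma). \tag{A9}$$
Then (A5) and (A8) bound the averaged estimation risk from below by $c\psi/k^2\ge n^{-\epsilon}\psi$.

To prove (A9), we build a polynomial-size test for Assumption 3 from $n+1$ pairs $(G,\Theta)$.

*Step 1.* Draw the types of $n$ observations. Draw those of type 1 from $P_0$, and those of type 2 from their law, which does not involve $(v,\mathbf l)$. Draw those of type 3 using an auxiliary uniform sign vector in place of $v$, and then discard this vector. Given these data, the posterior law of the sign vector has independent coordinates with means
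$$\bar v_j=\tanh\Big(\frac\mu{1-\mu^2}\sum_{i\text{ of type }3}Y_iW_{ij}\Big).$$

*Step 2.* Independently declare each $j$ *free* with probability $1-|\bar v_j|$. If $j$ is not free, set $v_j=\operatorname{sign}(\bar v_j)$. If fewer than $d/4$ indices are free, stop and output a random sign. Otherwise, divide the first $d/4=kL$ free indices into groups $I_1,\dots,I_k$ of size $L$. Draw independent random signs $\eta_j$ for all free $j$. Define $v_j=\eta_jz_i$ for $j\in I_i$, and $v_j=\eta_j$ for the other free indices. The test knows $v_j$ for every $j$ outside the groups.

*Step 3.* For each observation of type 4, and for one new object of this type, take a fresh pair $(G,\Theta)$. Draw $W$ from $N(0,I_d)$ conditioned on
$$L^{-1/2}\sum_{j\in I_i}\eta_jW_j=G_i,\qquad i=1,\dots,k.$$
Form $X$ from $W$, and draw $Y\in\{-1,1\}$ with mean
$$\sin\Big(\Theta+kL^{-1/2}\sum_{j\notin I_1\cup\dots\cup I_k}v_jW_j\Big). \tag{A10}$$

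*Step 4.* Train $\hat f$ on the $n$ observations and output $Y\hat f(X)$ for the new object.

We first bound the probability of stopping. The number $N_3$ of observations of type 3 exceeds $2nt$ with probability at most $e^{-nt/3}$. Given $N_3\le2nt$ and the auxiliary vector, the arguments of $\tanh$ are independent $N(\pm\nu,\nu)$ variables, where
$$\nu=\frac{N_3\mu^2}{1-\mu^2}\le24tm^2\le\frac2{15k}.$$
Hence $E|\bar v_j|\le\nu+\sqrt\nu\le1/2$, and the indices are free independently with probability at least $1/2$. By Hoeffding's inequality, the test stops with probability at most $e^{-\sqrt n/3}+e^{-k/2}$.

If $\Theta$ is uniform and independent of $G$, then the label of the new object is independent of its predictors and of the sample. The output has mean zero.

Now let $\Theta=kz^\top G+Z\bmod 2\pi$. For every fixed $z$ the free coordinates of $v$ are independent random signs, so Step 2 draws $v$ from its posterior law. Condition on $z$ and on Steps 1 and 2. The linear forms in Step 3 are orthonormal, so $W\sim N(0,I_d)$. The angle in (A10) equals $kL^{-1/2}v^\top W+Z=\gamma U+Z$ modulo $2\pi$, with $Z$ independent of $W$. Therefore $E[Y|W]=g(U)$, and Step 3 produces independent objects of type 4 with parameter $v$.

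Apart from stopping, the simulated experiment differs from the true one only by the use of $P_0$. By Lemma A3(i) this costs $O(s/\sqrt p)$ in total variation. The output thus has mean
$$E_4[\hat f(X)g(U)]+O\big(s/\sqrt p+e^{-\sqrt n/3}+e^{-k/2}\big).$$
The remainder is $o(1/\gamma)$ by the choice of $\delta$. Since $n$ and $p$ are polynomial in $k$, Assumption 3 forces the mean to be $k^{-\omega(1)}$. This proves (A9). □

### Appendix A.3. Results from Section 5

**Proof of Theorem 3.** *Lower bound.* Use the example with $m=1$ and $d=s-1$, so that $t=\sqrt{d/n}$. Take $g=\vartheta\sqrt t\,g_0$ with a constant $\vartheta\in(0,1]$. Then $\kappa=0$ and $nt\sup g^2/d=\vartheta^2$. By (A5) and Lemma A3(ii) with $\bar g=g_0$, the averaged estimation risk is at least
$$\frac{\vartheta t^{3/2}}2\Big(c_0-\big(4\vartheta^2+o(1)\big)^{1/4}\Big).$$
For small $\vartheta$ this is at least $c(s/n)^{3/4}$.

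*Upper bound.* We work under $P'$ with $\hat b$ fixed, as in Appendix A.1. We use the relative Vapnik–Chervonenkis inequality [7, Theorem 5.1] in the following form. If a class of sets has shatter coefficient at most $e^V$ on $2N$ points and $V\ge\log n$, then with probability at least $1-n^{-2}$ every set $A$ in the class satisfies
$$|P_N(A)-P'(A)|\le C\Big(\sqrt{P'(A)V/n}+V/n\Big). \tag{A11}$$
We apply it to $O(\log n)$ classes, so the total failure probability is negligible.

For the slabs $\{|b^\top\tilde x|\le u\}$ with $s$-sparse $b$ we can take $V=Cs\log n$. Then $V/n=o(r)$, so $P'(A)/2-o(r)\le P_N(A)\le2P'(A)+o(r)$ for all such slabs. Together with (A1), this shows that $b_*\in\mathcal B$ and that
$$P'(|b^\top\tilde X|\le u)\le19hu\qquad\text{for all }b\in\mathcal B,\ u\ge r. \tag{A12}$$

Next we build a chain of approximations by Maurey's sampling argument [22]. Put $u_\ell=2^\ell r$, and let $J\ge1$ now be the first index with $u_J\ge c_nB$. For $\ell<J$ let
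$$k_\ell=\lceil2c_n^2B^2u_\ell^{-2}\log(2n)\rceil\lesssim s4^{-\ell}.$$
Let $\mathcal N_\ell$ consist of the vectors $\hat b+\theta$, where $\theta$ is an average of $k_\ell$ vectors, each equal to zero or to $\pm c_n$ times a coordinate vector. Then $\log|\mathcal N_\ell|\lesssim s4^{-\ell}$. Put also $\mathcal N_J=\{\hat b\}$.

For $b\in\mathcal B$, the difference $b-\hat b$ is the mean of a random vector taking those $2p+3$ values. Average $k_\ell$ independent copies of it. Hoeffding's inequality and Fubini's theorem give $b^\ell\in\mathcal N_\ell$ with
$$P'\big(|(b-b^\ell)^\top\tilde X|>u_\ell\big)\le1/n .$$
The same holds for $b^J=\hat b$, because $u_J\ge c_nB$. By (A12), $P'(f_b\ne f_{b^\ell})\le20hu_\ell$.

Set $b^{-1}=b$ and $\Delta(b)=(P_N-P')(f_b(X)\ne Y)$. For $0\le\ell\le J$, the increment $\Delta(b^{\ell-1})-\Delta(b^\ell)$ is the difference of the values of $P_N-P'$ on two sets, on which one of the two classifiers errs and the other does not. These sets have probability at most $40hu_\ell$. They belong to a class that depends only on $\hat b$ and has $V\lesssim s4^{-\ell}$. Indeed, this class is indexed by $\mathcal N_{\ell-1}\times\mathcal N_\ell$ for $\ell\ge1$, and by a sparse halfspace and an element of $\mathcal N_0$ for $\ell=0$. Therefore (A11) gives
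$$\sup_{b\in\mathcal B}|\Delta(b)-\Delta(\hat b)|\lesssim\sum_{\ell=0}^J\Big(\sqrt{2^\ell r\cdot4^{-\ell}r^2}+4^{-\ell}r^2\Big)\lesssim r^{3/2}.$$
Since $b_*\in\mathcal B$, the risk of the empirical minimizer exceeds that of $f_{b_*}$ by at most twice this supremum. As $r^{3/2}=(s/n)^{3/4}$, the proof is complete. □
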